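# Seriation of general Robinson matrices at rate $n^{3/4}$ in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe an $n\times n$ Robinson matrix with entries in $[0,A]$ whose rows and columns have been shuffled and whose entries carry independent subgaussian noise. The aim is to reorder it so that the signal is close to Robinson in Frobenius norm. Berenfeld, Carpentier and Verzelen achieved the risk $n^{3/4}\log^{1/4}n$ in polynomial time for Tœplitz and latent position matrices, and left the general case open. We give a polynomial-time estimator with risk $O(\sqrt A\,n^{3/4})$ for every Robinson matrix. This removes both the structural assumptions and the logarithm. For large $A$, we also lower the exponent of $A$. Under the planted clique conjecture, no polynomial-time estimator has risk $o(n^{3/4})$, so the rate in $n$ is exact.

## 1 Introduction

### 1.1 Context and motivation

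Suppose that $n$ objects are arranged on a line in an unknown order, and that the similarity $X_{ij}$ can only decrease when $j$ moves away from $i$. Listed in that order, $X$ is a *Robinson matrix*. In an arbitrary order it is called *pre-Robinson*. Given $Y=X+E$, we look for a permutation $\Pi$ with small loss
$$\ell_2(\Pi)=\inf_{R\in\mathcal R_n}\|\Pi X\Pi^\top-R\|_F ,$$
where $\mathcal R_n$ is the set of Robinson matrices.

The class $\mathcal R_n$ contains block-diagonal matrices, hierarchical similarities and bands of varying width. In these examples, consecutive rows can be very different while remote rows are nearly equal. Methods that read the order from the distances between rows therefore need further assumptions. We show that the Robinson property alone is enough for efficient seriation.

### 1.2 Related works

**Tœplitz and latent position matrices.** The closest work is that of Berenfeld, Carpentier and Verzelen [3]. For $X\in[0,A]^{n\times n}$, their algorithm PINES satisfies
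$$\mathbb E\,\ell_2\lesssim A\sqrt n+\sqrt A\,n^{3/4}\log^{1/4}n\quad\text{(Tœplitz)},\qquad \mathbb E\,\ell_2\lesssim A\,n^{3/4}\log^{1/4}n\quad\text{(latent positions)}.\tag{1}$$
They show that the minimax rate in these models is $\sqrt n$ up to logarithms, and they give low-degree evidence that polynomial time requires the exponent $3/4$. Their conclusion asks for a polynomial method for general Robinson matrices. The low-degree bound has since been extended to permuted Tœplitz matrices [11, 7]. To our knowledge, the upper bounds (1) have not been improved.

**Other noisy models.** Cai and Ma [6] study exact recovery for separated Tœplitz matrices. Issartel, Giraud and Verzelen [13] and Janssen, Lin and Smith [14] estimate the positions of the objects, assuming quantitative control of the decay of the similarities. Flammarion, Mao and Rigollet [12] analyze an inefficient least-squares estimator for matrices with unimodal columns.

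**Deterministic errors.** Noiseless seriation takes polynomial time [2], and Chepoi and Seston [8] give a constant-factor approximation in sup-norm. When noise and signal have comparable entries, that guarantee gives nothing beyond the trivial Frobenius bound.

### 1.3 Contributions

1. We construct a deterministic polynomial-time estimator such that, for **every** pre-Robinson $X\in[0,A]^{n\times n}$,
$$\mathbb E\,\ell_2(\hat\Pi)\lesssim \min\{A^{1/2},\,A^{3/8}\log^2(An)\}\;n^{3/4}$$
(Theorem 4). This answers the question of [3] and improves both bounds in (1).
2. We reduce seriation to denoising. For bounded $A$, any estimate of $X$ built from the upper triangle of $Y$ yields a permutation with the same risk, up to a constant factor and an additive $n^{11/15}\log^2n$ (Corollary 5).
3. We show that a polynomial-time risk $o(n^{3/4})$ would refute the planted clique conjecture (Theorem 6).

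The upper bound has three ingredients. First, averaging the columns of $X$ with a stochastic matrix that passes a spectral test nearly preserves the Robinson inequalities, for every pair of rows. Second, a combinatorial algorithm finds one order that suits many such averaged matrices at once. Third, we use two kinds of averages together. A global one shows that the violations of the Robinson property are sparse, and local ones show that they are small. What remains is the error of a preliminary clustering, with no logarithmic loss.

### 1.4 Organization of the paper

Section 2 fixes the model. Section 3 presents the estimator and its guarantees, Section 4 the lower bound, and Section 5 the scope of the results. The appendices contain the proofs.

**Notation.** We write $x\lesssim y$ if $x\le Cy$ for a numerical constant $C$. For a matrix $Z$, $Z_i$ is the $i$-th row, $\|Z\|_1$ is the sum of the absolute entries, and $Z_{ST}$ is a submatrix. The operations $\wedge$, $(\cdot)_+$, $|\cdot|$ and inequalities act entrywise. For a partition $\mathcal K$, the orthogonal projection $Q_{\mathcal K}$ averages a vector over each class. A norm $N$ is *monotone* if $|v|\le|v'|$ implies $N(v)\le N(v')$. For $u,r>0$, an example is
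$$N_{u,r}(v)=\min_{v=v'+v''}\max\{\|v'\|_1/u,\ \|v''\|_2/r\}.$$
One tests whether $N_{u,r}(v)\le x$ by projecting $v$ on the $\ell_1$ ball of radius $xu$.

## 2 Statistical model

For a total order $\prec$ on $[n]$ and $i\ne k$, let
$$B_\prec(i,k)=\{c:c\succeq k\}\ \text{ if } i\prec k,\qquad B_\prec(i,k)=\{c:c\preceq k\}\ \text{ if } k\prec i.$$
A symmetric matrix $X$ is pre-Robinson if there is an order $<_*$, which we call the *hidden order*, such that
$$X_{ic}\le X_{kc}\qquad\text{for all } i\ne k \text{ and } c\in B_{<_*}(i,k).$$

We use the general model of [3, Section 2]. We observe $Y=X+E$, where $X\in[0,A]^{n\times n}$ is pre-Robinson, $n\ge2$, and $A\ge1$ is known. The entries of $E$ are independent and satisfy $\mathbb E e^{tE_{ij}}\le e^{t^2/2}$ for all $t$. Their laws are unknown and may differ. The latent position model is covered by conditioning on the positions.

Put $M=X/A$. Let $Y'$ and $Y''$ be the symmetric matrices obtained from the upper and the lower triangle of $Y/A$, both including the diagonal. We write
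$$Y'=M+E',\qquad Y''=M+E'',\qquad L=\log(An),\qquad \nu=C_0\sqrt L/A,$$
where the numerical constant $C_0$ is fixed in Lemma 7. Polynomial time means polynomial in $n$ and $\log A$.

## 3 Computational methods for seriation

### 3.1 A generic polynomial algorithm: PAQS

A *view* is a triple $(S,Z,N)$, where $S\subset[n]$, $Z\in\mathbb R^{[n]\times S}$, and $N$ is a monotone norm on $\mathbb R^S$. The *defect* of an order $\prec$ in this view is
$$\max_{i\ne k}N\big((Z_i-Z_k)_+\mathbf 1_{B_\prec(i,k)}\big).$$
Given a finite family of views, let
$$h(i,k,j)=\max_{(S,Z,N)}N\big((Z_i\wedge Z_j-Z_k)_+\big).$$
A large value indicates that $k$ does not lie between $i$ and $j$. The algorithm PAQS (Parity And QuickSort) has two steps.

1. Find a tournament on $[n]$ such that $h(i,k,j)\le2$ whenever $i\to k\to j$. If $t_{ik}\in\mathbb F_2$ indicates the arc $i\to k$, this is a linear system: $t_{ik}+t_{ki}=1$ for $i\neq k$, and $t_{ik}=t_{jk}$ for distinct $i,k,j$ with $h(i,k,j)>2$.
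2. Run quicksort on the tournament. That is, take any pivot $p$, put its in-neighbors before it and its out-neighbors after it, and recurse on both sides.

Parity constraints of this kind appear in McConnell's certificate for the exact consecutive-ones property [16]. Pivoting on tournaments is used in modular decomposition [17] and in rank aggregation [1]. We need the following quantitative guarantee.

**Theorem 1.** *If some order has defect at most $1$ in every view, then PAQS returns an order with defect at most $14$ in every view.*

### 3.2 Smoothing a Robinson matrix

We obtain views by averaging columns of $Y''$. An average of unimodal vectors need not be unimodal, but an operator norm controls the damage.

**Proposition 2.** *Let $S\subset[n]$, and let $P$ be a symmetric stochastic matrix indexed by $S$ such that $\|(I-P)^{1/2}M_{SS}\|_{\rm op}\le\delta$, with $\delta>0$. For every $r>0$, the hidden order has defect at most $2$ in the view $(S,\ M_{[n]S}P,\ N_{\delta^2/r^2,\,r})$.*

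The hypothesis involves only the rows in $S$. The conclusion holds for all pairs of rows, including those that $P$ approximates badly.

For $0<w\le|S|$, an *$(S,w)$-smoother* is a symmetric stochastic matrix $P$ indexed by $S$ such that
$$\|Y'_{SS}(I-P)Y'_{SS}\|_{\rm op}\le10w^2,\qquad \|P\|_F^2\le5|S|/w.\tag{2}$$
These convex constraints relax the set of matrices $Q_{\mathcal K}$, in the spirit of [19]. For our choices of $w$, they are feasible with high probability even with $9$ and $4$ in place of $10$ and $5$ (Appendix B.4). An approximate solution of a semidefinite program then gives a smoother in polynomial time.

### 3.3 Seriation from a partition

Let $\mathcal K$ be a partition of $[n]$ computed from $Y'$, and let $\eta\le1$. We call $(\mathcal K,\eta)$ *admissible* in either of two cases:

- **(a)** every class has at least $s$ elements, and $\eta=30(\nu^2/s)^{2/7}$;
- **(b)** every class is a singleton, and $\eta=2\nu$.

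The estimator $\hat\Pi(\mathcal K,\eta)$ is defined as follows. It returns the identity if a step fails.

1. *Global view.* Set $w=\nu\sqrt n\,\eta^{-1/4}$, $r^2=5\nu^2n/w$ and $u=25w^2/r^2$. Compute an $([n],w)$-smoother $P$ and form the view $([n],\,Y''P,\,N_{u,r}/4)$.
2. *Local views.* For each $K\in\mathcal K$, let $P_K$ be a $(K,\nu^{6/7}|K|^{4/7})$-smoother in case (a), and let $P_K=1$ in case (b). Form the view $\big(K,\ Y''_{[n]K}P_K,\ \|\cdot\|_1/(\eta|K|)\big)$.
3. *Ordering.* Run PAQS on all these views to obtain $\prec$.
4. *Folding.* Call $c\in K$ *central* if at least $|K|/4$ elements of $K$ are $\preceq c$ and at least $|K|/4$ are $\succeq c$. More than half of each class is central. Choose a map $\psi$, at most two-to-one, that sends each object to a central object of its class. Sort the objects $i$ by the position of $\psi(i)$ in $\prec$, breaking ties arbitrarily.

**Theorem 3.** *If $(\mathcal K,\eta)$ is admissible, then with probability at least $1-C(An)^{-2}$,*
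$$\ell_2\big(\hat\Pi(\mathcal K,\eta)\big)\lesssim\|X-XQ_{\mathcal K}\|_F+A\,\nu^{1/2}\eta^{1/8}\,n^{3/4}L .$$

The classes need not resemble intervals of the hidden order. When their sizes are at least a power of $n$, the factor $\eta^{1/8}$ absorbs the logarithms.

### 3.4 Seriation of general Robinson matrices

It remains to choose the partition. Given a matrix $\hat M$ and an integer $s\le n/2$, we define $\mathcal K(\hat M,s)$ by a greedy rule from facility location [18]. Let $\rho_i$ be the Euclidean distance from $\hat M_i$ to its $s$-th nearest row, counting itself. Scan the objects by nondecreasing $\rho_i$. Declare $i$ a center if its row is at distance more than $2\rho_i$ from the rows of all earlier centers. Finally, assign each object to a nearest center.

Our estimator $\hat\Pi$ is $\hat\Pi(\mathcal K,\eta)$ with the following choices.

- If $A\ge L^{16}$, use case (b).
- If $A<L^{16}$, use case (a) with $s=\lceil\sqrt n/A\rceil$ and $\mathcal K=\mathcal K(\hat M,s)$. Here $\hat M$ is the singular value decomposition of $Y'$ truncated to rank at most $\lfloor4n/s\rfloor$.

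When $L$ is below a numerical constant $L_0$, we return the identity instead.

**Theorem 4.** *The estimator $\hat\Pi$ runs in polynomial time. For every pre-Robinson $X\in[0,A]^{n\times n}$,*
$$\mathbb E\,\ell_2(\hat\Pi)\lesssim\min\{A^{1/2},\,A^{3/8}\log^2(An)\}\;n^{3/4}.$$

Spectral truncation can be replaced by any other denoiser.

**Corollary 5.** *Let $\hat X$ be an estimator of $X$ that depends only on $(Y_{ij})_{i\le j}$. From $\hat X$ and $Y$, one can compute in polynomial time a permutation $\tilde\Pi$ with*
$$\mathbb E\,\ell_2(\tilde\Pi)\lesssim\mathbb E\|\hat X-X\|_F+A\,n^{11/15}\log^2(An).$$

## 4 Computational lower bound

The low-degree bounds of [3, 11] leave polylogarithmic gaps. To show that Theorem 4 has the right order, we use the planted clique conjecture in the following form (see, e.g., [4]).

**Conjecture (PC).** Let $k=o(\sqrt N)$. No randomized polynomial-time test, given $k$, distinguishes with vanishing error probabilities between $G(N,1/2)$ and the same graph with a clique planted on $k$ uniformly chosen vertices.

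**Theorem 6.** *Assume (PC), and let the $Y_{ij}\sim\mathrm{Ber}(X_{ij})$ be independent. No randomized polynomial-time estimator satisfies $\sup_X\mathbb E\,\ell_2=o(n^{3/4})$, where the supremum is over pre-Robinson $X\in[0,1]^{n\times n}$.*

The reduction combines two known devices: planting additional cliques [10, 15] and graph cloning [5]. If (PC) is assumed only for $k\le N^{1/2-\Omega(1)}$, the same proof excludes the rates $n^{3/4-\Omega(1)}$.

## 5 Discussion

**Comparison with PINES.** Theorem 4 improves (1) for the loss $\ell_2$. PINES remains simpler and faster. In the Tœplitz model it also controls the distance to the particular matrix that generated the data. We do not prove such a statement: a general pre-Robinson matrix can have many Robinson rearrangements that are far from one another.

**The noise.** We use the independence of $E_{ij}$ and $E_{ji}$, which is part of the model of [3], to obtain the two copies $Y'$ and $Y''$. General symmetric noise is not treated here.

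**Optimality.** Theorem 6 concerns the full Robinson class with $A=1$. We do not claim that the exponent $3/8$ is optimal for large $A$.

## 6 Conclusion

Every noisy Robinson matrix with bounded entries can be seriated in polynomial time with Frobenius risk $O(n^{3/4})$, and this order is best possible under (PC). The optimal dependence on $A$ remains open, as does the existence of an equally accurate method that avoids semidefinite programming.

## Appendix A. Probabilistic bounds

By [22, Corollary 4.4.8], for a fixed set $S$ and all $x>0$,
$$\mathbb P\big(\|E'_{SS}\|_{\rm op}>C(\sqrt{|S|}+x)/A\big)\le4e^{-x^2}.\tag{3}$$
In particular, $\mathbb E\|E'\|_{\rm op}\lesssim\sqrt n/A$.

**Lemma 7.** *If $C_0$ is large enough, the following hold with probability at least $1-C(An)^{-2}$.*

1. *For every $S\subset[n]$, $\|E'_{SS}\|_{\rm op}\le\nu\sqrt{|S|}$.*
2. *For every matrix $P$ computed in Steps 1–2 of Section 3.3, with index set $S$, and every $i\in[n]$, we have $\|E''_{iS}P\|_2\le\nu\|P\|_F$.*

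*Proof.* Apply (3) with $x^2=3|S|L$. The first claim fails with probability at most $4\sum_{m\ge1}n^me^{-3mL}\lesssim e^{-2L}$.

The matrices $P$ are functions of $Y'$. The off-diagonal entries of row $i$ of $E''$ are independent of each other and of $Y'$. Hence each of the inequalities
$$\Big|\sum_{d\in S\setminus\{i\}}E''_{id}P_{dc}\Big|\le\frac\nu2\|P_c\|_2,\qquad|E''_{ii}|\le\frac\nu2$$
fails with probability at most $2e^{-C_0^2L/8}$. There are at most $2n^2+n$ of them. Together they give $|(E''_{iS}P)_c|\le\nu\|P_c\|_2$ for all $c\in S$. Square and sum over $c$. ∎

## Appendix B. Proofs of Section 3

### B.1 Basic properties of Robinson matrices

Each row of $M$ is unimodal along $<_*$ and takes values in $[0,1]$, so its total variation is at most $2$. The next lemma refines a block approximation familiar from spectral estimation of permuted monotone matrices [21].

**Lemma 8.** *Let $|S|=t$ and $0<w\le t$. There is a partition of $S$ whose averaging matrix $Q$ satisfies*
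$$\operatorname{rank}Q=\|Q\|_F^2\le4t/w,\qquad\|M_{SS}(I-Q)\|_1\le tw,\qquad\|M_{SS}(I-Q)\|_{\rm op}\le2w.$$

*Proof.* Let $m_1,\dots,m_t$ be the columns of $M_{SS}$ in the hidden order, and put
$$\phi_j=j-1+\sum_{l<j}\|m_{l+1}-m_l\|_1\in[0,3t).$$
Group the indices by the value of $\lfloor\phi_j/w\rfloor$. This gives at most $3t/w+1\le4t/w$ intervals.

Two columns in one group are within $\ell_1$ distance $w$, so each column of $M_{SS}(I-Q)$ has $\ell_1$ norm at most $w$. A group that is not a singleton has at most $2w$ elements. By the total variation bound, each row of $M_{SS}(I-Q)$ thus has $\ell_1$ norm at most $4w$. Schur's test bounds the operator norm by $\sqrt{w\cdot4w}$. ∎

**Lemma 9.** *For $s\le n/2$, the classes of $\mathcal K=\mathcal K(\hat M,s)$ have at least $s$ elements, and*
$$\|M-MQ_{\mathcal K}\|_F\le5\|\hat M-M\|_F+12\sqrt{ns}.$$

*Proof.* Two centers $i,i'$ are at distance more than $2\max(\rho_i,\rho_{i'})$. So all rows within $\rho_i$ of a center $i$ are assigned to it, which gives the size bound. Every object $j$ is within $2\rho_j$ of a center. Since class means minimize sums of squares,
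$$\|(I-Q_{\mathcal K})\hat M\|_F^2\le4\sum_j\rho_j^2.$$

Cut the hidden order into intervals of sizes between $2s$ and $4s$, with averaging matrix $Q$. The total variation bound gives $\|(I-Q)M\|_F^2\le8ns$. If $j$ belongs to the interval $J$, at least half of the rows in $J$ are at distance at least $\rho_j$ from $\hat M_j$. Thus $\rho_j^2\le\frac2{|J|}\sum_{l\in J}\|\hat M_j-\hat M_l\|_2^2$, and summing gives $\sum_j\rho_j^2\le4\|(I-Q)\hat M\|_F^2$. Therefore
$$\|(I-Q_{\mathcal K})\hat M\|_F\le4\|\hat M-M\|_F+4\sqrt{8ns}.$$
The triangle inequality and the symmetry of $M$ finish the proof. ∎

**Lemma 10.** *Let $T$ be a symmetric matrix indexed by an ordered set, and let $W\ge0$ satisfy*
$$T_{ic}-T_{kc}\le W_{ic}+W_{kc}\qquad\text{for all } i\ne k,\ c\in B(i,k).$$
*Then there is a matrix $R$, Robinson in this order, with $\|T-R\|_F\le5\|W\|_F$.*

*Proof.* Identify the index set with $\{1,\dots,m\}$ and work on the triangle $i\le c$. Define
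$$U_{ic}=\max_{j\le i}(T_{jc}-W_{jc}),\qquad U'_{ic}=\max_{d\ge c}(T_{di}-W_{di}).$$
Then $U$ is nondecreasing in $i$ and $U'$ is nonincreasing in $c$. The hypothesis gives $|U_{ic}-T_{ic}|\le W_{ic}$ and $|U'_{ic}-T_{ic}|\le W_{ci}$.

Let $(R_{ic})_{c\ge i}$ be the Euclidean projection of $(U_{ic})_{c\ge i}$ on the cone of nonincreasing sequences. The min-max formula for isotonic regression [20, Chapter 1] reads
$$R_{ic}=\min_{i\le a\le c}\ \max_{b\ge c}\ \frac1{b-a+1}\sum_{d=a}^bU_{id}.$$
Replacing $i$ by $i+1\le c$ shrinks the range of $a$ and does not decrease any average. So $R$ is also nondecreasing in $i$, and its symmetric extension is Robinson.

The projection is a contraction and fixes the rows of $U'$. On the triangle we get $\|R-U'\|_F\le\|U-U'\|_F\le2\|W\|_F$, hence $\|R-T\|_F\le3\|W\|_F$. Symmetrizing costs a factor at most $\sqrt2$. ∎

### B.2 Proof of Theorem 1

Let $<$ be an order with defect at most $1$ in every view.

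*The linear system is solvable.* If $k$ lies strictly between $i$ and $j$ for $<$, then $B_<(i,k)\cup B_<(j,k)=[n]$. In each view,
$$(Z_i\wedge Z_j-Z_k)_+\le(Z_i-Z_k)_+\mathbf 1_{B_<(i,k)}+(Z_j-Z_k)_+\mathbf 1_{B_<(j,k)}.$$
Hence $h(i,k,j)\le2$, so the tournament of $<$ is a solution.

Now take any solution, and add the loops $i\to i$. Since $h(i,k,j)=0$ when $k\in\{i,j\}$, it remains true that $i\to k\to j$ implies $h(i,k,j)\le2$. Let $\prec$ be the output of quicksort.

*Triples.* We claim that $h(i,k,j)\le6$ whenever $i\prec k\prec j$. Consider the binary search tree formed by the pivots, and let $p$ be the lowest common ancestor of $i$ and $j$. Then $i\to p\to j$, and $k$ lies in the subtree of $p$. If $k=p$, we are done.

Otherwise, by symmetry, assume $k\prec p$. The lowest common ancestor $q$ of $i$ and $k$ lies in the left subtree of $p$. We thus have three paths
$$i\to p\to j,\qquad i\to q\to p,\qquad q\to k\to p.$$
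In any view, they give vectors $v_1,v_2,v_3\ge0$ of norm at most $2$ such that
$$Z_p\ge Z_i\wedge Z_j-v_1,\qquad Z_q\ge Z_i\wedge Z_p-v_2,\qquad Z_k\ge Z_q\wedge Z_p-v_3.$$
Substitution gives $Z_k\ge Z_i\wedge Z_j-v_1-v_2-v_3$, which proves the claim.

*Pairs.* Fix $i\ne k$. Split $B_\prec(i,k)$ into the set $B^+$ of its elements $>i$ and the set $B^-$ of its elements $<i$. If $B^+$ is nonempty, let $j$ be its smallest element for $<$. Then $B^+\subset B_<(i,j)$. Also $h(i,k,j)\le6$, because either $j=k$ or $k$ lies between $i$ and $j$ for $\prec$. The inequality
$$(Z_i-Z_k)_+\le(Z_i-Z_j)_++(Z_i\wedge Z_j-Z_k)_+$$
now gives $N\big((Z_i-Z_k)_+\mathbf 1_{B^+}\big)\le1+6$. The same bound holds for $B^-$, so the defect is at most $14$. ∎

### B.3 Proof of Proposition 2

Write $<$ for the hidden order. By symmetry, assume $i<k$. Let $a=(M_{iS}-M_{kS})_+$ and $B=\{c\in S:c\ge k\}$. Then $0\le a\le1$, the vector $a$ vanishes on $B$, and $(M_{iS}P-M_{kS}P)_+\le aP$.

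Split $a$ into its restrictions to $\{c\le i\}$ and to $\{i<c<k\}$, and let $b$ be either piece. It suffices to show that
$$N_{\delta^2/r^2,\,r}\big((bP)\mathbf 1_B\big)\le1.\tag{4}$$
If $\|b\|_2\le r$, this follows from $\|P\|_{\rm op}\le1$.

Otherwise, list the support of $b$ as $c_1,c_2,\dots$, from the farthest from $i$ to the nearest. Let $l$ be the first index with $\sum_{j\le l}b_{c_j}^2>r^2$. Put
$$y=b\,\mathbf 1_{\{c_1,\dots,c_l\}},\qquad D=\{c_l,c_{l+1},\dots\},\qquad g=M_{SS}\,y.$$
Take $d$ in the support of $y$, $c\in D$ and $c'\in B$. Then $c$ lies weakly between $d$ and $i$, and $k$ lies weakly between $d$ and $c'$. So $M_{dc}\ge M_{di}$ and $M_{dc'}\le M_{dk}$, which gives
$$g_c-g_{c'}\ge\sum_dy_d(M_{di}-M_{dk})=\|y\|_2^2.$$
Since $P$ is symmetric and stochastic,
$$\delta^2\|y\|_2^2\ \ge\ g^\top(I-P)g=\sum_{\{c,c'\}}P_{cc'}(g_c-g_{c'})^2\ \ge\ \|y\|_2^4\sum_{c\in D,\ c'\in B}P_{cc'}.$$
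As $b\le1$ and $\|y\|_2>r$, it follows that $\|((b\mathbf 1_D)P)\mathbf 1_B\|_1\le\delta^2/r^2$. By the choice of $l$, we also have $\|(b-b\mathbf 1_D)P\|_2\le r$. This proves (4). ∎

### B.4 Proof of Theorem 3

We work on the event of Lemma 7 and write $\Delta=\|M-MQ_{\mathcal K}\|_F$.

**Step 1: the hidden order has defect at most $1$ in all views.**

Consider a smoother problem with $|S|=t$ and $\nu\sqrt t\le w\le t$, so that $\|E'_{SS}\|_{\rm op}\le w$. The projection $Q$ of Lemma 8 satisfies $\|Y'_{SS}(I-Q)\|_{\rm op}\le3w$. It therefore satisfies (2) with the constants $9$ and $4$, and a smoother $P$ is found. Since $\|I-P\|_{\rm op}\le2$,
$$\|(I-P)^{1/2}M_{SS}\|_{\rm op}\le(\sqrt{10}+\sqrt2)w\le5w.\tag{5}$$
Put $r_S^2=5\nu^2t/w$ and $u_S=25w^2/r_S^2$. Lemma 7 gives $\|E''_{iS}P\|_2\le r_S$ for all $i$. By Proposition 2 and the triangle inequality, the hidden order has defect at most $4$ in $(S,Y''_{[n]S}P,N_{u_S,r_S})$.

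For the global view, admissibility gives $(\nu^2/n)^2\le\eta\le1$ in both cases (a) and (b). This is equivalent to $\nu\sqrt n\le w\le n$, so the preceding argument applies. The definitions also give
$$r^2=\eta u=5\nu\sqrt n\,\eta^{1/4}.\tag{6}$$

For a class $K$ of size $t$ in case (a), put $\theta=(\nu^2/t)^{1/7}$, so that $30\theta^2\le\eta\le1$. The smoother parameter is $\theta^3t$, which lies between $\nu\sqrt t=\theta^{7/2}t$ and $t$. We find $u_K=5\theta^2t$ and $r_K\sqrt t=\sqrt5\,\theta^2t$. Since $\|v\|_1\le(u_K+r_K\sqrt t)N_{u_K,r_K}(v)$, the defect for the norm $\|\cdot\|_1$ is at most $4(5+\sqrt5)\theta^2t\le\eta t$. In case (b), that defect is at most $2\nu=\eta$. In both cases we also have
$$\|E''_{iK}P_K\|_1\le\eta|K|\qquad\text{for all } i.\tag{7}$$

By Theorem 1, the order $\prec$ has defect at most $14$ in every view. From now on, $B=B_\prec$.

**Step 2: the violations are small.**

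Fix a class $K$ of size $t$, and let $Z$ be the matrix of its view. Let $f_{iK}$ and $\sigma_{iK}^2$ be the mean and variance of $(M_{id})_{d\in K}$. Since $P_K$ is a Euclidean contraction that fixes constants, (7) gives
$$\|Z_i-f_{iK}\mathbf 1\|_1\le t(\sigma_{iK}+\eta).$$
Let $i\ne k$, and suppose that $B(i,k)$ contains a central object $c\in K$. Then $|K\cap B(i,k)|\ge t/4$. Average the inequality
$$f_{iK}-f_{kK}\le(Z_{id}-Z_{kd})_++|Z_{id}-f_{iK}|+|Z_{kd}-f_{kK}|$$
over $d\in K\cap B(i,k)$. This gives $f_{iK}-f_{kK}\le4\sigma_{iK}+4\sigma_{kK}+64\eta$.

Define $H_{ic}=|M_{ic}-f_{iK}|+4\sigma_{iK}$, where $K$ is the class of $c$. Then $\|H\|_F\le5\Delta$, and
$$M_{ic}-M_{kc}\le H_{ic}+H_{kc}+64\eta\qquad\text{for all central } c\in B(i,k).\tag{8}$$

**Step 3: the violations are sparse.**

Now let $Z=Y''P$ be the matrix of the global view. Put $g(i,k)=(Z_i-Z_k)_+\mathbf 1_{B(i,k)}$ and $g(i,i)=0$, so that $N_{u,r}(g(i,k))\le56$.

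We use the two-hop argument of monotonicity testing [9]. Take a balanced binary search tree for $\prec$ and define
$$F_i=\sum_{p\text{ ancestor of }i}\big(g(i,p)+g(p,i)\big).$$
Then $N_{u,r}(F_i)\lesssim L$. The lowest common ancestor $p$ of $i$ and $k$ lies weakly between them. So for $c\in B(i,k)$,
$$Z_{ic}-Z_{kc}\le g(i,p)_c+g(p,k)_c\le F_{ic}+F_{kc}.$$
With $G=F+|M-Z|$, we obtain
$$M_{ic}-M_{kc}\le G_{ic}+G_{kc}\qquad\text{for all } c\in B(i,k).\tag{9}$$

To bound $M-Z$, let $Q$ be given by Lemma 8 for $S=[n]$ and the parameter $u$. If $u>n$, take $Q=0$ instead. In both cases, $\operatorname{rank}Q\le4n/u$ and $\|M-QM\|_1\le nu$. Write
$$M-Z=(M-QM)(I-P)+QM(I-P)-E''P.$$
The first term has $\|\cdot\|_1\le2nu$, because $P$ is stochastic. By (5), the second has squared Frobenius norm at most $(4n/u)\cdot50w^2=8nr^2$. The third has squared Frobenius norm at most $nr^2$. Hence $G\le G'+G''$ for nonnegative matrices with
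$$\|G'\|_1\lesssim nuL,\qquad\|G''\|_F\lesssim\sqrt n\,rL.$$

**Step 4: combining the two bounds.**

Set $W=H+G\wedge(64\eta)$. For every central $c\in B(i,k)$,
$$M_{ic}-M_{kc}\le W_{ic}+W_{kc}.$$
Indeed, this follows from (8) if $G_{ic}$ or $G_{kc}$ is at least $64\eta$, and from (9) otherwise. By (6),
$$\|W\|_F\le5\Delta+\sqrt{64\eta\|G'\|_1}+\|G''\|_F\lesssim\Delta+\sqrt n\,rL.$$
Let $V$ be the set of central objects. Lemma 10 gives a matrix $R$ indexed by $V$, Robinson for $\prec$, with $\|M_{VV}-R\|_F\le5\|W\|_F$.

**Step 5: folding.**

The matrix $R_{\psi\psi}=(R_{\psi(i)\psi(j)})_{i,j}$ is Robinson in the final order. Since $\psi$ is at most two-to-one,
$$\|M_{\psi\psi}-R_{\psi\psi}\|_F\le2\|M_{VV}-R\|_F.$$
The objects $i$ and $\psi(i)$ share a class. Comparing both rows with the mean row of that class gives $\big(\sum_i\|M_i-M_{\psi(i)}\|_2^2\big)^{1/2}\le(1+\sqrt2)\Delta$. Replacing first the rows and then the columns, we get $\|M-M_{\psi\psi}\|_F\le(1+\sqrt2)^2\Delta$. Altogether,
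$$\ell_2\big(\hat\Pi(\mathcal K,\eta)\big)\le A\|M-R_{\psi\psi}\|_F\lesssim A\Delta+A\sqrt n\,rL,$$
and (6) gives the stated bound. ∎

### B.5 Proofs of Theorem 4 and Corollary 5

We always have $\ell_2\le\|X\|_F\le An$. The failure event of Theorem 3 therefore adds only $O(1)$ to the risk.

*Proof of Theorem 4.* The estimator uses one singular value decomposition, a greedy clustering, at most $n+1$ semidefinite programs, and a linear system with $O(n^3)$ equations over $\mathbb F_2$. It thus runs in polynomial time.

If $L<L_0$, then $An$ is bounded and the risk bound is trivial. Assume $L\ge L_0$, with $L_0$ large.

Suppose first that $A\ge L^{16}$. Then $\eta=2\nu\le1$ and $Q_{\mathcal K}=I$. Theorem 3 gives
$$\mathbb E\,\ell_2\lesssim A\nu^{5/8}n^{3/4}L\lesssim A^{3/8}L^2n^{3/4},$$
and $A^{3/8}L^2\le A^{1/2}$ in this case.

Suppose now that $A<L^{16}$, so that $A^{1/2}<A^{3/8}L^2$ and $n>e^LL^{-16}$. For $L_0$ large, we have $s\le2\sqrt n/A\le n/2$. Since $\nu^2/s\le C_0^2L/\sqrt n$, we also have $\eta^{1/8}L^{5/4}\le1$. By Lemma 9, the pair $(\mathcal K,\eta)$ is admissible. The second term in Theorem 3 equals
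$$\sqrt{C_0A}\;\eta^{1/8}L^{5/4}n^{3/4}\lesssim\sqrt A\,n^{3/4}.$$

For the first term, take $Q$ from Lemma 8 with $S=[n]$ and $w=s$. The entries of $M-MQ$ lie in $[-1,1]$, so $\|M-MQ\|_F^2\le ns$. Spectral truncation is optimal in operator norm, and $MQ$ has rank at most $\lfloor4n/s\rfloor$. Hence
$$\|\hat M-MQ\|_{\rm op}\le2\|Y'-MQ\|_{\rm op}\le4s+2\|E'\|_{\rm op}.$$
The matrix $\hat M-MQ$ has rank at most $8n/s$, and $\mathbb E\|E'\|_{\rm op}\lesssim s$. So $\mathbb E\|\hat M-M\|_F\lesssim\sqrt{ns}$. Lemma 9 then gives
$$\mathbb E\|X-XQ_{\mathcal K}\|_F\lesssim A\sqrt{ns}\lesssim\sqrt A\,n^{3/4}.\qquad∎$$

*Proof of Corollary 5.* The claim is trivial for bounded $n$. Otherwise take $s=\lceil n^{7/15}\rceil$ and $\mathcal K=\mathcal K(\hat X/A,s)$. Since $\nu^2\le C_0^2(1+\log n)$, case (a) is admissible for large $n$. By Theorem 3 and Lemma 9,
$$\mathbb E\,\ell_2\lesssim\mathbb E\|\hat X-X\|_F+A\sqrt{ns}+A\nu^{4/7}s^{-1/28}n^{3/4}L.$$
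The last two terms are $\lesssim An^{11/15}L^2$. ∎

## Appendix C. Proof of Theorem 6

Suppose that a polynomial-time estimator has worst-case risk at most $\varepsilon_NN^{3/4}$ at size $n=2N$, where $\varepsilon_N\to0$. Put
$$k=\big\lceil\max(\varepsilon_N\sqrt N,\ N^{1/4})\big\rceil=o(\sqrt N),\qquad q=2^{-1/2},\qquad t=\lfloor N/k\rfloor.$$

**The reduction.** Given a graph on $N$ vertices, build $Y$ as follows.

- For each edge $\{i,j\}$, set $Y_{ij}=Y_{ji}=1$. For each non-edge, draw $(Y_{ij},Y_{ji})$ from $\mathrm{Ber}(q)^{\otimes2}$ conditioned on not being $(1,1)$.
- Add $N$ new vertices, and choose disjoint $k$-sets $K_1,\dots,K_t$ among them. Set $Y_{ij}=1$ inside each of these sets and on the whole diagonal.
- Draw all remaining entries independently from $\mathrm{Ber}(q)$, and relabel the $2N$ vertices uniformly at random.

Suppose the graph has a planted clique $K_0$. Since $q^2=1/2$, the entries of $Y$ are independent Bernoulli variables given $K_0,\dots,K_t$. Their mean $X$ equals $1$ on the diagonal and inside each $K_j$, and equals $q$ elsewhere. This matrix is pre-Robinson. By symmetry, given $X$, $Y$ and the output of the estimator, $K_0$ is uniform among the $t+1$ cliques.

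**The hidden clique is localized.** Call a clique *scattered* if no interval of the output order with at most $2k$ elements contains at least half of it. Let $R$ be a closest matrix to $X$ that is Robinson in the output order. For each $c$, the set $J_c=\{i:R_{ic}\ge(1+q)/2\}$ is an interval.

If $c$ belongs to a scattered clique $K$, then $|J_c\triangle K|>k/2$. Each $i\in J_c\triangle K$ satisfies $|X_{ic}-R_{ic}|\ge(1-q)/2$. So there are at most $C\ell_2^2/k^2$ scattered cliques. Using $t+1\ge N/k$ and $\min(1,x)\le\sqrt x$,
$$\mathbb P(K_0\text{ is scattered})\le\mathbb E\min\Big(1,\frac{C\ell_2^2}{Nk}\Big)\lesssim\frac{\mathbb E\,\ell_2}{\sqrt{Nk}}\le\sqrt{\varepsilon_N}\to0.$$

**The test.** For each interval of the output order with at most $2k$ elements, let $J$ be its set of original vertices, and let $e(J)$ be the number of edges of the input graph inside $J$. Declare that a clique is present if, for some such $J$,
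$$e(J)-\tfrac12\tbinom{|J|}2\ge k^2/32.$$

Under either hypothesis, conditioning on $K_0$ if it exists, apply Hoeffding's inequality to every set $J$ of at most $2k$ original vertices. With probability at least $1-2(N+1)^{2k}e^{-k^2/4096}\to1$, all the counts $e(J)$ are within $k^2/64$ of their means. On this event, the test is correct when there is no planted clique.

If there is a planted clique and it is not scattered, some examined set has $|J\cap K_0|\ge k/2$. For this set and large $k$, the statistic is at least $k(k-2)/16-k^2/64\ge k^2/32$. Both error probabilities thus tend to zero, which contradicts (PC). ∎
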